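# Maximum-Age Tie-Breaking on Constrained Unreliable Networks: An Elementary Proof with a Corrected Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a base station that serves at most $\alpha N$ of $N$ agents per slot, over links with independent erasures of probability $p$, under a weighted age-of-information cost. Aggarwal, Zaman, Bastopcu and Başar state that their maximum-age tie-breaking protocol (MATB-P) approaches optimality exponentially fast in $N$. We show that this rate is false and give an elementary proof of a corrected theorem. We assume finitely many agent types, $0<p<1$, their stability condition $p\|A\|_F^2<1$, and a randomization that meets the average budget exactly. The optimality gap of MATB-P is then $\mathcal O(N^{-1/2})$. Under a further non-degeneracy condition, the gap has exactly this order, and a modified protocol that gives the spare capacity to one type of agent has an exponentially small gap.

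## I. Introduction

When many control loops share a wireless downlink, only some can be updated in each slot, and some updates are lost. A common design replaces the capacity limit by a limit on the average load, solves the resulting single-agent problems, and rejects requests whenever there are too many. The question is how much these rejections cost in a large population.

Specifically, we consider the protocol MATB-P of Aggarwal, Zaman, Bastopcu and Başar [1], which grants the requests with the largest age of information (AoI). Their main scheduling result, [1, Theorem 4], asserts an exponentially small optimality gap for $0<p<1$. **That statement is false, so it cannot be proved at its printed strength.** Its proof refers to a Chernoff bound on the probability that the requests exceed the capacity [1, Appendix III]. Under the relaxed policy, however, the mean number of requests equals the capacity, so this event is not a large deviation.

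In the literature, $\mathcal O(N^{-1/2})$ bounds for related truncation rules appear in [2]–[4]. Like [1], those works add penalties along the sample paths of the relaxed policy, whereas we follow the truncated system itself. The relaxation is due to Whittle [5], and the single-agent index used below is that of Tripathi and Modiano [6]. Bounding the gap by counting departures from a Lagrangian policy is standard; see [7]. Closest to our central lemma is the work of Kriouile, Assaad and Maatouk [8]. For Whittle's policy with two classes and linear costs, they express the age profile through past service counts and track the extreme values over a window. For finite-state bandits, exponential gaps under non-degeneracy are proved in [9], assuming a global attractor, and in [10], assuming aperiodicity and local stability. We borrow from them the idea of letting indifferent agents absorb the spare capacity.

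The contributions of this paper are as follows. Under the stability assumption of [1], for $0<p<1$ and an exactly calibrated randomization, we prove that MATB-P is asymptotically optimal at rate $\mathcal O(N^{-1/2})$. The proof consists of a telescoping identity, a count of successful transmissions and a scalar contraction. It needs no fluid limit, attractor hypothesis or truncation of the AoI, and it uses no result of [1] or [2]. For non-degenerate instances, the same three lemmas show that this rate is exact and that a modified protocol attains the exponential rate. We do not treat the agent-level game of [1].

Sec. II formulates the problem, and Sec. III constructs the policies. Sec. IV gives the analysis, Sec. V gives counterexamples, and Sec. VI concludes. Four appendices contain the remaining proofs.

**Notations:** We write $s:=1-p$ and $x^+:=\max(x,0)$. The letter $K$ denotes positive constants that may change from line to line and do not depend on $N$ or on time.

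Let $\|X\|_\psi:=\inf\{t>0:\mathbb E e^{X^2/t^2}\le2\}$. This is a norm, monotone in $|X|$, with $\mathbb E|X|\le\|X\|_\psi$ and $\mathbb P(|X|\ge t)\le2e^{-t^2/\|X\|_\psi^2}$. A centered binomial variable with at most $N$ trials, or a mixture of such variables, has norm at most $K\sqrt N$ [11, Secs. 2.5–2.6]. For random sequences, we write
$$X_k\lesssim Y_k\quad\text{if}\quad\limsup_{k\to\infty}\|(X_k-Y_k)^+\|_\psi\le K\sqrt N,$$
and $X_k\approx Y_k$ if this holds in both directions. By the triangle inequality, a bounded number of such relations can be added, chained, shifted in time, or combined case by case.

## II. Problem Formulation

We recall the scheduling model of [1]. There are $N$ agents, of which $N_\phi$ have type $\phi$ in a fixed finite set $\Phi$. In slot $k$, the base station (BS) chooses $\zeta_k^i\in\{0,1\}$, and agent $i$ is *served* if $\zeta_k^i=1$. Each transmission is *delivered* with probability $s$, independently of the others and of the past, as in [1, Appendix IV].

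The age starts at $\tau_0^i=0$. After a delivery in slot $k$ we have $\tau^i_{k+1}=0$, and otherwise $\tau^i_{k+1}=\tau^i_k+1$. A type with system matrix $A(\phi)$ and noise covariance $C_W(\phi)>0$ has running cost
$$c_\phi(j):=j\,w_\phi(j),\qquad w_\phi(j):=\sum_{l=0}^{j-1}\|A(\phi)^{l}C_W(\phi)^{1/2}\|_F^2 .$$
We fix $\alpha\in(0,1)$ and consider those $N$ for which $\mathcal C:=\alpha N$ is an integer.

**Problem 1.** Over causal, possibly randomized policies $\pi$ with $\sum_i\zeta_k^i\le\mathcal C$ for all $k$, minimize
$$J(\pi):=\limsup_{T\to\infty}\frac1{NT}\sum_{k<T}\sum_{i=1}^N\mathbb E\,c_{\phi_i}(\tau_k^i).$$
We denote the infimum by $J^*$.

**Assumption 1.** $0<p<1$, and $p\|A(\phi)\|_F^2<1$ for all $\phi$.

Put $a:=\max\{1,\max_\phi\|A(\phi)\|_F^2\}$ and fix $\theta\in(a,1/p)$. Since $w_\phi(j+r)\le ra^rw_\phi(1)+a^rw_\phi(j)$, we have
$$c_\phi(j+r)\le(1+r)^2a^rc_\phi(j)\le K\theta^rc_\phi(j),\qquad j\ge1,\ r\ge0. \tag{1}$$

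## III. Solution to the BS-Level Problem

### A. The relaxed policy

For each type, define
$$F_\phi(j):=\sum_{r\ge0}sp^rc_\phi(j+r),\qquad \nu_\phi(j):=s\sum_{l=0}^j\big(F_\phi(j+1)-c_\phi(l)\big).$$
These are finite by (1). The index $\nu_\phi$ of [6] increases strictly from $\nu_\phi(-1)=0$ to infinity. For a price $\lambda>0$, let $\kappa_\phi(\lambda)$ be the least $j$ with $\nu_\phi(j)\ge\lambda$.

An agent that waits $m$ slots on average after each delivery, and is then served until the next one, is served in a fraction $1/(1+sm)$ of the slots. The total load
$$R(\lambda):=\sum_\phi \frac{N_\phi}{1+s\kappa_\phi(\lambda)}$$
is a left-continuous step function that decreases from $N$ to $0$. Fix the largest $\lambda$ with $R(\lambda)\ge\mathcal C$, and put $\kappa_\phi:=\kappa_\phi(\lambda)$. Then
$$\min_\phi\nu_\phi(0)\le\lambda\le\max_\phi\nu_\phi(\lceil1/(\alpha s)\rceil).$$
Hence some integer $\bar\kappa$, independent of $N$, exceeds every $\kappa_\phi$.

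Call $\phi$ *marginal* if $\nu_\phi(\kappa_\phi)=\lambda$. Set $u_\phi:=1-q$ for marginal types and $u_\phi:=0$ for the others, where $q\in(0,1]$ is determined by
$$\sum_\phi\mathcal C_\phi=\mathcal C,\qquad\mathcal C_\phi:=\frac{N_\phi}{1+s(\kappa_\phi+u_\phi)}. \tag{2}$$
Such a $q$ exists because $R(\lambda+)<\mathcal C\le R(\lambda)$.

Under the relaxed policy $\gamma_R$, an agent *requests* service at every age above $\kappa_\phi$ and at no age below it. At age $\kappa_\phi$ it requests with probability $1-u_\phi$, using an independent coin.

**Remark 1.** This is the policy [1, (8)–(9)], calibrated to be optimal for the relaxed problem, as [1, Proposition 1] requires. The formulas printed in [1] for the load and for $q$ do not satisfy (2) in general. Sec. V shows that the exponential claim also fails with those formulas.

### B. Policies for Problem 1

MATB-P, denoted by $\gamma$, applies the request rule to the actual ages. It grants all requests if there are at most $\mathcal C$, and otherwise serves the $\mathcal C$ oldest requesters. Equal ages may be ordered by any causal rule. An unserved requester is *blocked*.

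The next assumption is needed only for the lower bound and the modified protocol.

**Assumption 2 (Non-degeneracy).** There is $\delta>0$ such that, for all large $N$, we have $\delta\le q\le1-\delta$ and some marginal type $\phi_0$ has at least $\delta N$ agents.

If $N_\phi/N\to\mathbb P(\phi)$, as in [1], this holds for every $\alpha$ outside the countable set of numbers $\sum_\phi\mathbb P(\phi)/(1+sj_\phi)$ with integers $j_\phi\ge0$. Indeed, $R(\lambda)/N$ and $R(\lambda+)/N$ then stay away from $\alpha$. They are the values of $\sum_\phi\mathcal C_\phi/N$ at $q=1$ and $q=0$, and its derivative in $q$ is at most the fraction of marginal agents.

The *filling protocol* $\gamma_F$ runs MATB-P on the types other than $\phi_0$, with the same request rule and capacity $\mathcal C-\lfloor\mathcal C_{\phi_0}/2\rfloor$. It spends whatever remains of the $\mathcal C$ transmissions on the oldest agents of type $\phi_0$.

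## IV. Tail-Bound Analysis & Optimality Gap

We first bound the gap in terms of unused capacity and departures from $\gamma_R$. Let $I_k:=\mathcal C-\sum_i\zeta_k^i$. An agent *deviates* in slot $k$ if $\gamma_R$ gives probability zero to the action $\zeta_k^i$ at age $\tau_k^i$. Put
$$L_k:=\sum_{i\text{ deviates in slot }k}\theta^{\tau_k^i}.$$
Assumption 1 is in force throughout this section.

**Lemma 1.** There is a number $J_R$ such that every policy $\pi$ for Problem 1 satisfies
$$\liminf_{T\to\infty}\frac{\lambda}{NT}\sum_{k<T}\mathbb EI_k\ \le\ J(\pi)-J_R\ \le\ \frac KN\limsup_{k\to\infty}\mathbb E[I_k+L_k].$$
In particular, $J_R\le J^*$.

The proof is in Appendix I. The next lemma shows that very old agents contribute almost nothing to $L_k$.

**Lemma 2.** Suppose that, in some set of agents, a member of age at least $\bar\kappa$ is left unserved only when $b$ members at least as old are served. Then, for all $k,t\ge0$,
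$$\mathbb P(\text{a member of age}\ge\bar\kappa+t\text{ is unserved in slot }k)\le2^N(1-s/2)^{bt}. \tag{3}$$
If $b\ge\varepsilon N$ for a fixed $\varepsilon>0$ and $N$ is large, the contribution of the set to $\mathbb EL_k$ is at most
$$K\,\mathbb E[\text{number of members deviating in slot }k]+KN2^{-N}.$$

The proof is in Appendix II. It remains to control the service counts. A *class* $G$ consists of the agents with a common value of $\kappa_\phi+u_\phi$. Its nominal load $\mathcal C_G$ is the sum of $\mathcal C_\phi$ over its types.

**Lemma 3.** Run MATB-P on some of the types, with a capacity $\mathcal C'\le N$ that is at least their total nominal load. For each class $G$ of these agents, the numbers $S_k^G$ served and $B_k^G$ blocked in slot $k$ satisfy
$$S_k^G\approx\mathcal C_G,\qquad B_k^G\approx0.$$

The proof is in Appendix III. We can now state the main result.

**Theorem 1.** Fix $\alpha$, suppose that Assumption 1 holds, and let $q$ satisfy (2). For all large $N$:

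1. $0\le J(\gamma)-J^*\le K/\sqrt N$.
2. Under Assumption 2, $0\le J(\gamma_F)-J^*\le J(\gamma_F)-J_R\le Ke^{-N/K}$.
3. Under Assumption 2, $J(\gamma)-J^*\ge1/(K\sqrt N)$.

*Proof of 1).* By (2) and Lemma 3, $I_k=\sum_G(\mathcal C_G-S_k^G)\approx0$. Only blocked agents deviate under MATB-P. Lemma 2 with $b=\mathcal C$ and Lemma 3 therefore give $\limsup_k\mathbb EL_k\le K\sqrt N$. Now apply Lemma 1. ∎

Parts 2) and 3) are proved in Appendix IV.

**Remark 2.** Inequality (3) also gives the tail bound of [1, Theorem 3], uniformly in $N$. Choose $t_0$ with $(1-s/2)^{\alpha t_0}\le1/2$. An agent of age at least $\bar\kappa+t_0+2t$ either suffered erasures in all of the last $t$ slots, or was unserved in one of them at age at least $\bar\kappa+t_0+t$. Under MATB-P, it follows that
$$\mathbb P(\tau_k^i\ge\bar\kappa+t_0+2t)\le p^t+t(1-s/2)^t.$$

## V. Illustrative Examples

**A counterexample to [1, Theorem 4].** Take one scalar type with $A=C_W=1$, so that $c(j)=j^2$, and let $p=1/2$ and $\alpha=3/4$. Thresholds $0$ and $1$ have loads $N$ and $2N/3$, so $\kappa=0$ and $q=1/3$. Both assumptions hold, and the gap of MATB-P is $\Theta(N^{-1/2})$.

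Using the printed formulas does not restore the claim. They give the same two thresholds with $q=2/9$, or with $q=1/4$ if only the load formula is corrected. For any fixed $q<1/3$, identity (12) below bounds the average number served by $2N/(3-q)<\mathcal C$. By Lemma 1 and part 2) of Theorem 1, the gap then stays bounded away from zero.

One could instead let each agent draw its threshold once, at time zero, where $q=1/4$ is the correct calibration. If $N_0\sim\mathrm{Bin}(N,1/4)$ agents draw threshold $0$, then (12) leaves on average at least $(N/4-N_0)^+/3$ transmissions unused per slot. The gap is again at least $1/(K\sqrt N)$.

**Why $p>0$ is needed.** Let $p=0$ and $\alpha=3/4$. Take two equally large scalar types with $A=1$, the first with $C_W=2$ and the second with $C_W=1$. Their thresholds are $0$ and $1$, with no randomization.

In even slots, only the first type requests. In odd slots, everyone requests and the second type is older, so half of the first type is blocked. Every slot $k\ge1$ costs $N/2$, so $J(\gamma)=1/2$. Serving the whole first type and alternating halves of the second gives $J=1/4$. Thus MATB-P need not be asymptotically optimal without erasures, contrary to [1, Theorem 2].

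## VI. Conclusion

Under Assumption 1 and the calibration (2), MATB-P has optimality gap $\mathcal O(N^{-1/2})$. For non-degenerate instances this order is exact, because the protocol leaves on the order of $\sqrt N$ transmissions unused per slot. The filling protocol uses them and attains an exponential rate on those instances. For degenerate instances we have proved only the upper bound.

## Appendix I: Proof of Lemma 1

Fix a type and drop its subscript. Note that $F$ is increasing, $F\ge c$, and $F(j)=sc(j)+pF(j+1)$. Define $g$ by
$$\lambda=(1+s\kappa)g-F(\kappa)-s\sum_{l<\kappa}c(l).$$
The right side equals $\nu(\kappa-1)$ at $g=F(\kappa)$ and $\nu(\kappa)$ at $g=F(\kappa+1)$. Hence $F(\kappa)\le g\le F(\kappa+1)$, with $g=F(\kappa+1)$ for a marginal type. Set
$$h(j):=\sum_{l<j}(g-c(l))\quad(j\le\kappa),\qquad h(j):=\frac{F(j)+\lambda-g}{s}\quad(j\ge\kappa).$$
The two formulas agree at $\kappa$. The function $h$ is nondecreasing with $h(0)=0$. By (1), $h(j)\le K(1+c(j))$ and $h(j)\le K\theta^j$.

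With $\Delta(j):=sh(j+1)-\lambda$, we have, for $\zeta\in\{0,1\}$,
$$c(j)+\lambda\zeta+(1-s\zeta)h(j+1)-h(j)=g+(\mathbf 1_{j\ge\kappa}-\zeta)\Delta(j). \tag{4}$$
For $\zeta=\mathbf 1_{j\ge\kappa}$ this follows by substitution, and both sides have slope $-\Delta(j)$ in $\zeta$.

For $j<\kappa$ we have $\Delta(j)\le F(\kappa)-g\le0$. For $j\ge\kappa$ we have $\Delta(j)=F(j+1)-g\ge0$, and $\Delta(\kappa)=0$ for a marginal type. The last term of (4) therefore lies in $[0,K\theta^j]$ and vanishes unless the agent deviates. Its sum $\ell_k$ over the agents in slot $k$ satisfies $0\le\ell_k\le KL_k$.

The term $(1-s\zeta)h(j+1)$ is the conditional mean of $h$ at the next age. Put $J_R:=\frac1N\sum_ig_{\phi_i}-\lambda\alpha$ and $H_T:=\sum_ih_{\phi_i}(\tau_T^i)$. Summing (4) gives
$$\sum_{k<T}\sum_i\mathbb Ec_{\phi_i}(\tau_k^i)=NTJ_R+\sum_{k<T}\mathbb E[\lambda I_k+\ell_k]-\mathbb EH_T .$$
All terms are finite because $\tau_k^i\le k$. The upper bound follows from $H_T\ge0$.

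For the lower bound, we may assume $J(\pi)<\infty$. Then $\sum_i\mathbb Ec_{\phi_i}(\tau_T^i)$, and hence $\mathbb EH_T$, is bounded along a subsequence. Divide by $NT$ and let $T\to\infty$ along it. ∎

## Appendix II: Proof of Lemma 2

We count deliveries, as in [1, Appendix IV]. For $0\le j\le t$, call a member *senior* in slot $k-j$ if its age is at least $\bar\kappa+t-j$.

On the event in (3), we have $k\ge t$ and there are at least $b$ seniors in slot $k$. They were also senior in each of the preceding $t$ slots. By hypothesis, at least $b$ seniors were served in each of those slots. A senior that receives a delivery is not senior again in this window.

Consider the transmissions to the $b$ oldest served members in each of these $t$ slots, adding independent dummy transmissions when there are fewer than $b$. Their number of successes $X$ is $\mathrm{Bin}(bt,s)$, and on the event in (3) it is at most $N$. Markov's inequality gives
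$$\mathbb P(X\le N)\le2^N\mathbb E2^{-X}=2^N(1-s/2)^{bt}.$$

For the second claim, choose $t_0$ with $(1-s/2)^{\varepsilon t_0}\le1/4$ and put $d:=\bar\kappa+t_0$. A deviating member of age below $d$ contributes at most $\theta^d$. One of age at least $d$ is unserved. By (3), the latter members contribute in expectation at most
$$N2^{-N}\sum_{r\ge0}\theta^{d+r}(1-s/2)^{br}\le KN2^{-N}$$
once $N$ is large enough that $\theta(1-s/2)^b\le1/2$. ∎

## Appendix III: Proof of Lemma 3

Order the classes by decreasing $\kappa_\phi+u_\phi$. Fix a class $G$ with parameters $\kappa,u$, and assume the lemma for all earlier classes. Let $U$ be the union of $G$ and the later classes, and put
$$D:=\mathcal C'-\sum_{G'\text{ earlier}}\mathcal C_{G'}\ \ge\ \sum_{G'\subseteq U}\mathcal C_{G'}.$$
By the induction hypothesis, the number served in $U$ is $\lesssim D$, and it is $\approx D$ in slots where the capacity is exhausted.

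Since every $u_\phi$ is $0$ or $1-q$, each later class has $\kappa'+u'\le\kappa$. Call an agent *old* if its age is at least $\kappa$. Old agents of later classes thus always request.

Write $S_k:=S_k^G$. Let $Y_k$ count the old non-requesters in $G$. Let $V_k$ and $W_k$ count the old unserved agents in $G$ and in $U$, respectively, so that $Y_k\le V_k\le W_k$. Put
$$x_k:=S_k-\mathcal C_G,\qquad v_k:=V_k-su\,\mathcal C_G,\qquad M_k(r):=\max_{1\le j\le r}x_{k-j}^+,$$
with $x_k:=0$ for $k<0$.

*Step 1: Count the class.* No agent of $G$ is served below age $\kappa$. For $k>\kappa$ and $0\le j\le\kappa$, its agents of age $j$ in slot $k$ are therefore exactly those with a delivery in slot $k-j-1$. Their number is $\approx sS_{k-j-1}$. Hence $Y_k\approx suS_{k-\kappa-1}$. Since $|G|=(1+s\kappa+su)\mathcal C_G$, we also get
$$x_k+s\sum_{j=1}^\kappa x_{k-j}+v_k\approx0. \tag{5}$$

*Step 2: Bound the backlog.* We claim that
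$$su\,x_{k-\kappa-1}\lesssim v_k\lesssim su\,M_k(2\kappa+1). \tag{6}$$
The left inequality follows from $V_k\ge Y_k$.

For the right inequality, call a slot *jammed* if an old agent of $U$ is blocked. In a jammed slot $k$, the capacity is exhausted and only old agents are served. So $U$ has $\approx W_k+D$ old agents. Each of them was old and unserved in slot $k-1$, or suffered an erasure in slot $k-1$, or had a delivery in slot $k-\kappa-1$. Thus $W_k+D\lesssim W_{k-1}+pD+sD$, that is,
$$W_k\lesssim W_{k-1}\quad\text{when slot }k\text{ is jammed}. \tag{7}$$

If some slot in $[k-\kappa,k]$ is not jammed, let $j$ be the last one. At most $\kappa$ uses of (7) give
$$W_k\lesssim W_j=Y_j\approx su(\mathcal C_G+x_{j-\kappa-1}).$$

Otherwise, only old agents are served throughout $[k-\kappa,k]$. The $\approx s\kappa D$ deliveries to $U$ in slots $k-\kappa,\dots,k-1$ then go to distinct agents, none of which is old in slot $k$. Consequently,
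$$W_k\lesssim|U|-(1+s\kappa)D\le\sum_{G'\subseteq U}s(\kappa'+u'-\kappa)\,\mathcal C_{G'}\le su\,\mathcal C_G .$$
In both cases, (6) follows from $V_k\le W_k$.

*Step 3: Contract.* Subtract (5) at time $k-1$ from (5) at time $k$, and apply (6):
$$x_k\approx px_{k-1}+sx_{k-\kappa-1}-v_k+v_{k-1}\lesssim px_{k-1}+sM_k(2\kappa+2). \tag{8}$$
By (5) and (6), we also have $x_k+s\sum_{j=1}^\kappa x_{k-j}+su\,x_{k-\kappa-1}\lesssim0$. Hence
$$\min_{0\le j\le\kappa+1}x_{k-j}\lesssim0. \tag{9}$$
Iterate (8) forward from an index attaining this minimum, which takes at most $\kappa+1$ steps. With $r:=3\kappa+2$, we obtain
$$x_k^+\lesssim(1-p^{\kappa+1})M_k(r). \tag{10}$$

Since $p>0$, we can write $1-p^{\kappa+1}=\rho^r$ with $0<\rho<1$. Put $e_k:=(x_k^+-\rho^rM_k(r))^+$. These variables are bounded by $N$, and $e_k\approx0$ by (10). Because $\rho^r\le\rho^j$ for $1\le j\le r$, induction on $k$ gives
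$$x_k^+\le\sum_{j=0}^k\rho^{k-j}e_j.$$
The triangle inequality now yields $x_k\lesssim0$.

Then $v_k\lesssim0$ by (6), and (5) forces $x_k\approx0$ and $v_k\approx0$. Finally, $B_k^G=V_k-Y_k\approx0$. There are at most $|\Phi|$ classes and $\kappa<\bar\kappa$, so the constants do not depend on $N$. ∎

## Appendix IV: Proof of Theorem 1, Parts 2) and 3)

*Part 2).* Write $\kappa:=\kappa_{\phi_0}$. Let $S_k$ and $Z_k$ count the transmissions and deliveries to type $\phi_0$ under $\gamma_F$. By Lemma 3, the other types use $\approx\mathcal C-\mathcal C_{\phi_0}$ transmissions. Since $\mathcal C_{\phi_0}\le N_{\phi_0}$, it follows that $S_k\approx\mathcal C_{\phi_0}$ and $Z_k\approx s\mathcal C_{\phi_0}$.

Consider the event that the other types do not exhaust their capacity in slot $k$, and that
$$\sum_{l=1}^{\kappa}Z_{j-l}<N_{\phi_0}-S_j<\sum_{l=1}^{\kappa+1}Z_{j-l}\qquad\text{for }k-\kappa\le j\le k. \tag{11}$$
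The three quantities in (11) are $\approx s\kappa\,\mathcal C_{\phi_0}$, $\approx s(\kappa+1-q)\mathcal C_{\phi_0}$ and $\approx s(\kappa+1)\mathcal C_{\phi_0}$. By Assumption 2, every inequality defining the event has a nominal margin of at least $N/K$. For large $k$, the event thus fails with probability at most $Ke^{-N/K}$.

On this event, no agent of another type is blocked. Also $S_k<N_{\phi_0}$, so $I_k=0$. Within type $\phi_0$, the left inequality in (11) shows that the unserved agents outnumber those of age below $\kappa$. Since the oldest are served first, no agent of age below $\kappa$ is served in slots $k-\kappa,\dots,k$.

The deliveries in slots $k-\kappa-1,\dots,k-1$ therefore go to distinct agents. The right inequality then shows that, in slot $k$, the agents of age at most $\kappa$ outnumber the unserved ones. One of them is served, and hence so is every agent of age above $\kappa$.

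Thus, on this event, nobody deviates and no capacity is unused. Apply Lemma 2 to type $\phi_0$ with $b=\lfloor\mathcal C_{\phi_0}/2\rfloor$, and to the other agents with $\mathcal C-b$ in place of $b$. This gives $\limsup_k\mathbb E[I_k+L_k]\le KNe^{-N/K}$, and Lemma 1 finishes the proof.

*Part 3).* Under MATB-P, the count in Step 1 of Appendix III is exact in expectation. For any class $G$, any request probability $1-u$, and $k>\kappa$,
$$|G|=\mathbb E\Big[S_k^G+B_k^G+s\sum_{j=1}^\kappa S_{k-j}^G+suS_{k-\kappa-1}^G\Big]. \tag{12}$$
Summing over time gives, with an error independent of $T$,
$$\sum_{k<T}\mathbb EB_k^G=(1+s\kappa+su)\sum_{k<T}\mathbb E[\mathcal C_G-S_k^G]+\mathcal O(N).$$
Let $n_k$ be the number of requests, so that $|n_k-\mathcal C|=I_k+\sum_GB_k^G$. Dividing the last display by $1+s\kappa+su\le1+\bar\kappa$ and summing over the classes yields
$$\sum_{k<T}\mathbb E|n_k-\mathcal C|\le(2+\bar\kappa)\sum_{k<T}\mathbb EI_k+\mathcal O(N). \tag{13}$$

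Now take the class $G$ containing $\phi_0$, and let $y_k$ count its agents of age exactly $\kappa$. By Lemma 3, $y_k\approx s\mathcal C_G$. For large $N$ and $k$, we thus have $y_k\ge N/K$ with probability at least $1/2$.

Given the ages and the coins of the other classes, $n_k$ is a constant plus a $\mathrm{Bin}(y_k,q)$ variable. By Stirling's formula and $\delta\le q\le1-\delta$, every atom of this variable has mass at most $K/\sqrt{y_k}$. It follows that $\mathbb E|n_k-\mathcal C|\ge\sqrt N/K$.

By (13) and Lemma 1, $J(\gamma)-J_R\ge1/(K\sqrt N)$. Part 2) gives $J^*-J_R\le Ke^{-N/K}$, and subtracting proves the claim. ∎
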